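# Limits of Flow-based Tiering under Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how well web pages can be assigned to a cache when each query needs all of its at most $r$ results, page popularity follows Zipf's law with a fixed exponent $\kappa>0$, and the cache holds at most half of the pages. Assuming the Small Set Expansion Hypothesis, for all large $r$ it is NP-hard to approximate the miss cost within some factor $\Omega(\sqrt{r/\log r})$. A randomized polynomial-time algorithm achieves $O(\sqrt{r/\log r})$. Parametric flow falls short of this bound unconditionally. Its linear relaxation has gap $\Theta(\sqrt r)$, and its ranking of the pages, even with the best tie-breaking, has ratio $\Theta(r^{\beta/(\beta+1)})$, where $\beta=\max(\kappa,1)$. For $\kappa>1$ we also construct power-law instances on which the *max* heuristic has an unbounded ratio.

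## 1 Introduction

A search engine answers a query quickly only if all of its results are in the fast tier. Leung, Quadrianto, Smola and Tsioutsiouliklis [11] replace the capacity of that tier by a price per page, solve the resulting parametric flow problem, and obtain a ranking of the pages. The ranking is optimal at the capacities that some price produces. They give no guarantee at other capacities. They close by suggesting that power laws in the data might yield approximation guarantees, in particular for their *max* heuristic.

This paper asks what a power law is worth, and how much of that value flows can collect. Without any assumption, the best ratio is $r$ under the Small Set Expansion Hypothesis (SSEH), and caching the most popular pages already achieves it (Section 2.4). Now let popularity obey Zipf's law with exponent $\kappa$, let the cache hold at most half of the pages, and put $\beta=\max(\kappa,1)$. We prove the following worst-case ratios as $r$ grows.

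| Method | Ratio | Reference |
|---|---|---|
| *Sum* heuristic | $\Theta(r)$ | Example 1 |
| Flow ranking, best tie-breaking | $\Theta(r^{\beta/(\beta+1)})$ | Theorem 7 |
| Gap of the linear relaxation | $\Theta(\sqrt r)$ | Theorem 6 |
| Semidefinite rounding | $O(\sqrt{r/\log r})$ | Theorem 9 |
| NP-hard to achieve, under SSEH | $\Omega(\sqrt{r/\log r})$ | Theorem 4 |

Thus the flow method can be improved, by a polynomial factor in $r$ when $\kappa>1$, and the last two rows show where the improvement ends. The best ratio can be attained by a single ranking, so it extends to several tiers.

## 2 The Tiering Problem

There are pages $D=\{1,\dots,n\}$ and queries $q$ with values $v_q>0$ and result sets $D_q\subseteq D$, where $1\le |D_q|\le r$. For $T\subseteq D$, let $\mathrm{cost}(T)$ be the total value of the queries whose result sets meet $T$. This function is monotone and subadditive. A cache $S$ incurs $\mathrm{miss}(S)=\mathrm{cost}(D\setminus S)$, and $\mathrm{OPT}=\mathrm{OPT}(C)$ is the least miss cost of a cache with at most $C$ pages.

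The *popularity* of page $d$ is $s_d=\mathrm{cost}(\{d\})$. We number the pages so that $s_1\ge\dots\ge s_n$. Fix $\kappa>0$ and $\Lambda>1$. An instance is a *Zipf instance* if $1\le C\le n/2$ and, after scaling all values by a common factor,

$$(C/d)^\kappa\le s_d\le\Lambda\,(C/d)^\kappa\quad\text{for all } d. \tag{1}$$

Nothing is assumed about which pages appear together. Hidden constants may depend on $\kappa$ and $\Lambda$, but not on $r$, $n$ or $C$.

### 2.1 Background

Choosing the pages to evict is the weighted Minimum $k$-Union problem, with each element in at most $r$ sets. For unrestricted $r$, Chlamtáč, Dinitz and Makarychev [2] give an $O(n^{1/4+\varepsilon})$ approximation in the unweighted case. For $r=2$, Gandhi and Kortsarz [5] show that the ratio 2 is optimal under SSEH. The nested solutions of the relaxation are classical [3, 4], and Nagano, Kawahara and Aihara [15] use them for size-constrained submodular minimization. Power laws are known to improve approximation ratios for other graph problems [1]. We know of no earlier ratio $o(r)$ for tiering under Zipf's law.

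Our reduction uses randomly permuted tuples of vertices, following Raghavendra, Steurer and Tulsiani [17]. Manurangsi [13] proves related hardness for hypergraphs whose edges are very large in terms of the gap, whereas we need a nearly linear relation between the two. The closest quantitative result is that of Ghoshal and Lee [7]. They obtain the tight ratio for densest subgraphs on a $\mu$ fraction of the vertices, using a test with correlation about $1/\log(1/\mu)$. We borrow this choice of correlation. Their test lets selected vertices appear as noise in unrelated constraints, and tiering charges for such appearances. We therefore use a different test, which we analyze by relative entropy.

On the algorithmic side, Gaussian threshold rounding goes back to Karger, Motwani and Sudan [9]. Semidefinite algorithms for the related problem of small-set vertex expansion appear in [8].

### 2.2 Optimization Problem

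All theorems and lemmas are proved in the Appendix. The relaxation used in [11] is

$$\mathrm{LP}=\min\Big\{\sum_q v_q\max_{d\in D_q}x_d\ :\ x\in[0,1]^D,\ \sum_d x_d\ge n-C\Big\}\le \mathrm{OPT}.$$

Its objective is at least $\frac1r\sum_d s_dx_d$. Under (1) this gives

$$\mathrm{LP}\ge\frac1r\sum_{d>C}s_d\ge 2^{-\kappa}\,\frac Cr. \tag{2}$$

For a price $\lambda>0$, consider the minimizers of $\mathrm{miss}(S)+\lambda|S|$. We use the following standard fact [3, 4]. There are *critical prices* $\ell_d>0$, computable by parametric flow, such that the smallest minimizer is $\{d:\ell_d>\lambda\}$ and the largest is $\{d:\ell_d\ge\lambda\}$.

A *flow ranking* is any order of the pages by nonincreasing $\ell_d$. Algorithm 3 of [11] produces one when its subproblems are solved exactly and its grid of prices separates the distinct critical prices. A ranking caches its first $C$ pages.

**Lemma 1** *Let $\lambda$ be the $(C+1)$-th largest critical price. Put $S^-=\{d:\ell_d>\lambda\}$ and $S^+=\{d:\ell_d\ge\lambda\}$, and write $|S^-|=C-j$ and $|S^+|=C+k$. Then $j\ge0$, $k\ge1$, $\lambda\le s_{C+1}$, and*

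$$\mathrm{LP}=\mathrm{miss}(S^-)-\lambda j=\mathrm{miss}(S^+)+\lambda k.$$

*In particular $\lambda k\le \mathrm{LP}$.*

### 2.3 Constructing Zipf Instances

Popularity is cheap to supply with large queries, since a query with $h$ results adds to the popularity of $h$ pages but is missed only once.

**Lemma 2** *Let $H$ be a set of pages and $h\ge1$ an integer.*

*(a) If $0\le b_d\le \frac1h\sum_{d'\in H}b_{d'}$ for all $d\in H$, then one can efficiently construct queries of exactly $h$ pages from $H$ that have total value $\frac1h\sum_d b_d$ and give page $d$ popularity $b_d$.*

*(b) If every query meeting $H$ lies in $H$ and has exactly $h$ pages, then the critical prices in $H$ lie between $\min_H s_d/h$ and $\max_H s_d/h$.*

We call the construction in (a) *filling*. It lets us place a hard instance inside an exact power law.

A *core of order $g$* is a distribution over nonempty sets of at most $g$ out of $N$ pages, in which each page appears with probability at most $g/N$. It is *spread* if every set of at least $N/(2g)$ pages meets a random result set with probability at least $1/15$.

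**Lemma 3** *Let $2\le g\le r$, $N\ge4^\kappa r$ and $W=2^{-\kappa}N/g$. A core of order $g$ yields a Zipf instance with the following properties.*

*(a) If the core is spread, then $\mathrm{OPT}\ge W/15$.*

*(b) If $x\in[0,1]^N$ has $\sum_dx_d\ge\lceil N/g\rceil$ and $\mathbb E_q\max_{d\in D_q}x_d\le y$ on the core, then $\mathrm{LP}\le Wy+3N/r$. If $x$ is integral, the same bound holds for $\mathrm{OPT}$.*

### 2.4 Hardness

Let $P$ be the symmetric random walk matrix of a regular graph on $V$. Inner products and norms refer to the uniform probability measure $\mu$ on $V$. SSEH [16] states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases.

- **Yes:** some $S$ with $\mu(S)=\delta$ has $\langle 1_S,P1_S\rangle\ge(1-\eta)\delta$.
- **No:** every $S$ with $\mu(S)=\delta$ has $\langle 1_S,P1_S\rangle\le\eta\delta$.

We may assume that $|V|$ is large and that $\delta|V|$ is an integer. We may also assume $\delta\le\eta$, since otherwise a random set shows that no large graph is a No instance.

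**Theorem 4** *Assume SSEH. There is a $c=c(\kappa,\Lambda)>0$ such that, for every sufficiently large fixed $r$, it is NP-hard to approximate $\mathrm{OPT}$ on Zipf instances within $c\sqrt{r/\ln r}$.*

The reduction builds a core of order $g$. In the Yes case, a $1/g$ fraction of its pages meets only an $O(\log g/g)$ fraction of its queries. In the No case the core is spread. By Lemma 3 the gap is of order $1/(\log g/g+g/r)$, which is largest at $g\approx\sqrt{r\log r}$. The only property of No instances that we need is the following standard consequence of the definition.

**Lemma 5** *In the No case, let $\eta\le 1$, $M\ge1$ and $\mu(A)\le M\delta$. Then $\|P1_A\|^2\le65M^2\eta^{1/3}\delta$.*

For comparison, Lemma 5 gives a routine proof that the ratio $r$ cannot be improved without (1). Let a query consist of $r$ independent neighbors of a uniform vertex, and let $C=(1-\delta)|V|$. In the Yes case, $\mathrm{OPT}\le(1+r\eta)\delta$. In the No case, inclusion–exclusion gives $\mathrm{OPT}\ge(r-33r^2\eta^{1/3})\delta$. Adding $|V|$ pages of negligible popularity makes $C\le n/2$.

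## 3 Convex Programming

Lemma 1 leaves us with a cache $S^-$ that is too small and a cache $S^+$ that is too large. We consider three ways of reaching capacity $C$.

### 3.1 Linear Program

We can settle for $S^-$, or we can remove the $k$ least popular pages from $S^+$. The first option loses at most $\lambda C$ and the second at most $ks_{C+1}$. Since $\lambda k\le\mathrm{LP}$, these losses cannot both be large.

**Theorem 6** *On Zipf instances, the better of these two caches has miss cost at most $(1+\sqrt{2^\kappa\Lambda r})\,\mathrm{LP}$. For every large $r$ there is a Zipf instance with $\mathrm{OPT}=\Omega(\sqrt r)\,\mathrm{LP}$.*

### 3.2 Flow Rankings

The second option may evict pages of $S^-$, which a flow ranking never does. For $\kappa>1$ this restriction changes the exponent.

**Theorem 7** *Let $\beta=\max(\kappa,1)$. On Zipf instances, the flow ranking that breaks ties by popularity has ratio $O(r^{\beta/(\beta+1)})$. For every large $r$ there is a Zipf instance on which every flow ranking has ratio $\Omega(r^{\beta/(\beta+1)})$.*

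The lower bound allows unlimited computation for breaking ties. Its instance contains very popular pages that are nearly useless unless cached together. Their critical prices are low, so the ranking evicts a few of them and loses a constant fraction of their queries.

### 3.3 Semidefinite Program

Put $F=\sqrt{r/\ln r}$. Given a cache $U$ with $C+k$ pages, introduce vectors $X_d$ for $d\in U$ and $Y_q$ for the queries, and solve

$$
\begin{aligned}
\text{minimize }\ &\sum_q v_q\|Y_q\|^2\\
\text{subject to }\ &\sum_d\|X_d\|^2=k,\quad \Big\|\sum_dX_d\Big\|^2\le k^2,\quad \|X_d\|\le1,\\
&\langle X_d,X_{d'}\rangle\ge0\ \text{ for all } d,d',\qquad \langle X_d,Y_q\rangle=\|X_d\|^2\ \text{ for } d\in D_q\cap U.
\end{aligned}\tag{3}
$$

An optimal cache omits at least $k$ pages of $U$. The indicators of $k$ such pages and of their queries are feasible, so (3) has value at most $\mathrm{OPT}$. As usual, we treat semidefinite solutions and Gaussian samples as exact.

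**Lemma 8** *Consider a Zipf instance with $r$ large. Suppose that $1\le k\le C/F$ and $u:=kF\ln r/C\ge1$. Rounding (3) produces, with probability at least $1/2$, a set $T\subseteq U$ with $|T|\ge k/4$ and $\mathrm{cost}(T)=O(F\cdot\mathrm{OPT}/\sqrt u)$.*

The factor $1/\sqrt u$ makes the costs of successive rounds a geometric series.

**Algorithm 1** Semidefinite Tiering

1. Compute $S^-$, $S^+$ and $k$ as in Lemma 1. If $k>C/F$, return $S^-$.
2. Set $U\leftarrow S^+$. From now on $k$ denotes $|U|-C$.
3. While $kF\ln r\ge C$, run the rounding of Lemma 8 repeatedly. Keep the cheapest $T$ with $|T|\ge k/4$, and remove $\lceil k/4\rceil$ of its pages from $U$.
4. Remove the $k$ least popular pages from $U$ and return $U$.

**Theorem 9** *On Zipf instances with $r\ge2$, a cache of at most $C$ pages with miss cost $O(\sqrt{r/\log r})\,\mathrm{OPT}$ can be found with high probability in polynomial time. The degree of the polynomial does not depend on $r$.*

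### 3.4 Several Tiers

With cumulative capacities $C_t$ and penalties $p_t$, the objective of [11] is $\sum_tp_t\,\mathrm{miss}(S_t)$ over nested caches with $|S_t|\le C_t$. The doubling method for incremental approximation [12] makes our caches nested at the loss of a factor 4.

**Corollary 10** *If popularity obeys (1) up to scaling, one can find in randomized polynomial time a single ranking with ratio $O(\sqrt{r/\log r})$ at every capacity $C\le n/2$. The same ratio therefore holds for any number of tiers and any penalties, provided that all tiers but the last together hold at most $n/2$ pages.*

## 4 Heuristics

The *sum* heuristic ranks pages by $s_d$, and the *max* heuristic ranks them by their most valuable query. By (2), the sum heuristic has ratio at most $r$. Zipf's law improves this by at most a constant factor.

**Example 1** Let $N\ge4^\kappa r$, $n=4N$, $C=2N$ and $s_d=(N/d)^\kappa$. Give each page in $[1,N]\cup(2N,3N]$ one query of its own. Fill the other pages with queries of size $r$. The sum heuristic misses at least $3^{-\kappa}N$. Caching the pages with their own queries misses at most $2N/r$. The ratio is $\Omega(r)$.

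The max heuristic can fail even when query values, page degrees and page popularities all follow power laws.

**Example 2** Fix $\kappa>1$ and $0<\alpha<1$, and let $r=1$. Constants here may also depend on $\alpha$. Take $m$ queries with values $v_i=i^{-\alpha}$, where $m$ is even and sufficiently large in terms of $n$. Assign query $i\le n$ to page $n+1-i$. With $c=1/(2\sum_{d\ge1}d^{-\kappa})$, give each page $d\ge2$ another $\lfloor cmd^{-\kappa}\rfloor$ queries from the range $(m/2,m]$. Assign all remaining queries to page 1.

Page $d$ has degree $\Theta(md^{-\kappa})$ and popularity $\Theta(m^{1-\alpha}d^{-\kappa})$, so (1) holds for some $\Lambda=\Lambda(\kappa,\alpha)$. The max heuristic ranks page 1 last and misses $\Omega(m^{1-\alpha})$ for every $C<n$. Caching pages $1,\dots,C$ misses $O(m^{1-\alpha}C^{1-\kappa})$. The ratio is $\Omega(C^{\kappa-1})$, which is unbounded.

## 5 Discussion

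Zipf's law lowers the best ratio for tiering from $r$ to $\Theta(\sqrt{r/\log r})$ when $C\le n/2$. That these ratios are best possible, also for randomized algorithms, rests on SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. All bounds on the flow method and the heuristics are unconditional.

The results are asymptotic in $r$ and do not predict performance at $r=10$. The hard instances also mix queries of different sizes. Example 2 shows that the three power laws alone cannot give the guarantee for the max heuristic suggested in [11]. Such a guarantee would need a further assumption, for instance on how query values are correlated with result sets.

## A Proofs

### A.1 Proof of Lemma 1

The bounds on $j$ and $k$ follow from the choice of $\lambda$. Both $S^-$ and $S^+$ minimize $\mathrm{miss}(S)+\lambda(|S|-C)$. Call the minimum $Z$. It equals both expressions in the statement.

For feasible $x$, evict the pages with $x_d$ above a uniform threshold in $[0,1]$. The expected miss cost is the objective of $x$, and the expected cache size is at most $C$. Hence $\mathrm{LP}\ge Z$. The mixture of $S^-$ and $S^+$ with mean size $C$ attains $Z$.

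Finally, removing a page from $S^+$ cannot lower the priced objective. So all of its $C+k$ pages have popularity at least $\lambda$, and $\lambda\le s_{C+1}$. ∎

### A.2 Proofs of Lemmas 2 and 3

**Lemma 2.** Part (a) is the wrap-around rule [14]. Put $z=\frac1h\sum_d b_d$, and lay intervals of lengths $b_d$ end to end on $[0,hz)$. For $t\in[0,z)$, take the pages covering $t,t+z,\dots,t+(h-1)z$. They are distinct because $b_d\le z$. Give each resulting set a value equal to the measure of the $t$ that produce it. There are at most $|H|+1$ such sets.

For (b), a nonempty cached part $S$ of $H$ serves value at most $\sum_{d\in S}s_d/h$. If $\lambda>\max_H s_d/h$, evicting $S$ is a strict improvement. A nonempty evicted part $T$ of $H$ costs at least $\sum_{d\in T}s_d/h$. If $\lambda<\min_Hs_d/h$, caching $T$ is a strict improvement. ∎

**Lemma 3.** Take $n=4N$, $C=2N-\lceil N/g\rceil$ and target popularities $s_d=(N/d)^\kappa$. Give each page $d\le N$ its own query of value $s_d$. Place the core on $(N,2N]$ with total value $W$. It contributes at most $2^{-\kappa}\le s_d$ to each of these pages.

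The popularities still missing on $(N,4N]$ lie in $[0,1]$, and their sum is at least $2N4^{-\kappa}\ge r$. Fill them with queries of size $r$. These have total value at most $3N/r$.

For (a), a feasible cache omits at least $N/g$ of the first $2N$ pages. If it omits at least $N/(2g)$ pages from $[1,N]$, it misses at least $N/(2g)\ge W/2$. Otherwise it omits at least $N/(2g)$ core pages and misses at least $W/15$.

For (b), extend $x$ by 0 on $[1,N]$ and by 1 on $(2N,4N]$. ∎

### A.3 Proof of Lemma 5

Let $\mu(B)\le m\delta$ with $m\ge1$. Split $B$ into at most $4m$ parts of size at most $\lfloor\delta|V|/2\rfloor$. Any two parts lie in a common set of measure $\delta$. Hence $\langle1_B,P1_B\rangle\le16m^2\eta\delta$.

Now put $\theta=\eta^{1/3}$ and $B=A\cup\{P1_A>\theta\}$. Markov's inequality gives $\mu(B)\le2M\delta/\theta$. Since $0\le P1_A\le1$,

$$\|P1_A\|^2\le\theta M\delta+\langle1_B,P1_B\rangle\le(M+64M^2)\eta^{1/3}\delta.\qquad∎$$

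### A.4 Proof of Theorem 4

**Construction.** Put $g=\lceil\sqrt{r\ln r}\rceil$ and $K=\lceil100\ln(2g)\rceil$. Choose $\eta\le g^{-2}$ sufficiently small in terms of $g$, and take $\delta\le\eta$ from SSEH. Set

$$L=\lceil2/(g\delta)\rceil,\qquad J=\lceil L/g\rceil.$$

Then $2/g\le L\delta\le3/g$ and $2/g^2\le J\delta\le4/g^2$.

The core pages are the tuples in $V^{L+J}$. To draw a query, first draw a uniform array $\Gamma\in V^{L\times K}$. Then draw $g$ pages, independently given $\Gamma$, as follows.

1. In each row $i$, pick a uniform entry and take one step of $P$ from it, obtaining $z_i$.
2. Append $J$ uniform vertices to $(z_1,\dots,z_L)$.
3. Permute the $L+J$ coordinates uniformly.

Each page drawn is uniform on $V^{L+J}$, so this is a core of order $g$. All parameters are constants, so its distribution can be computed in polynomial time.

**Yes case.** Let $T$ consist of the tuples with a coordinate in $S$. Its density is at least $1-e^{-L\delta}\ge1/g$. A query meets $T$ only if $\Gamma$ has an entry in $S$, or a step enters $S$ from outside, or an appended vertex lies in $S$. The probability of this is at most

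$$KL\delta+gL\eta\delta+gJ\delta\le 3K/g+3\eta+4/g\le4K/g.$$

**No case.** Let $T$ have density $x\ge1/(2g)$. We show that conditioning one page to lie in $T$ changes the law of $\Gamma$ by at most $0.32$ in total variation. We use the chain rule and convexity for relative entropy $\mathrm{KL}$, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, all with natural logarithms [10].

*Step 1: the conditioned coordinates.* Let $f(z)$ be the probability that a random permutation of $z\in V^{L+J}$ lies in $T$. This is a symmetric function with values in $[0,1]$. Let $f_i$ be its conditional expectation given $z_1,\dots,z_i$, so that $f_0=x$. Conditioned on the page lying in $T$, the law $\nu$ of $(z_1,\dots,z_L)$ has density $f_L/x$. Under $\nu$, the conditional density of $z_i$ given the earlier coordinates is $f_i/f_{i-1}$.

Define a stopped law $\nu'$ by the conditional densities

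$$\varphi_i=\begin{cases}f_i/f_{i-1}&\text{if } f_0,\dots,f_{i-1}\ge x/10,\\ 1&\text{otherwise.}\end{cases}$$

The prefixes at which $f_i$ first drops below $x/10$ define disjoint events. On each of them, $\nu$ has at most one tenth of the uniform probability. Hence $\mathrm{TV}(\nu,\nu')\le1/10$.

Write $\mathrm{Ent}(\varphi)=\mathbb E_\mu[\varphi\ln\varphi]$. The two laws agree until stopping, and $\mathrm{Ent}(\varphi_i)=0$ afterwards. The chain rule therefore gives

$$\sum_{i\le L}\mathbb E_{\nu'}\mathrm{Ent}(\varphi_i)\le\mathrm{KL}(\nu\,\|\,\mu^L)\le\ln(1/x)\le\ln(2g).\tag{4}$$

*Step 2: large values of $\varphi_i$ lie on a small set.* Fix $z_1,\dots,z_{i-1}$ before stopping. Then $\varphi_i\le10/x\le20g$. Moreover, $f$ is a symmetric function of more than $J$ remaining independent coordinates. Its centered conditional expectations given single coordinates are orthogonal and have equal variance. Thus

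$$J\,\mathrm{Var}_{z_i}(f_i)\le\mathrm{Var}(f\mid z_1,\dots,z_{i-1})\le f_{i-1},$$

and so

$$\|\varphi_i-1\|^2\le\frac1{Jf_{i-1}}\le\frac{20g}{J}\le10g^3\delta.$$

The set $A=\{\varphi_i>2\}$ therefore has measure at most $10g^3\delta$.

The function $t\ln t-t+1$ is nonnegative, and it is at least $(t-1)^2/4$ on $[0,2]$. Split $\varphi_i-1$ into its parts outside and inside $A$. Since $P$ is a contraction with nonnegative entries, Lemma 5 gives

$$\|P(\varphi_i-1)\|^2\le8\,\mathrm{Ent}(\varphi_i)+2(20g)^2\|P1_A\|^2\le 8\,\mathrm{Ent}(\varphi_i)+O(g^8\eta^{1/3}\delta).\tag{5}$$

After stopping, (5) is trivial. Since $L\delta\le3/g$, we can choose $\eta$ so that the error terms for $i=1,\dots,L$ sum to at most 1.

*Step 3: from the page to the array.* As $P$ is symmetric, $\Gamma$ can be generated from $(z_1,\dots,z_L)$ one row at a time. In row $i$, put a random neighbor of $z_i$ in a uniform position and fill the other positions uniformly. If $z_i$ has density $\varphi$, the row $(\gamma_1,\dots,\gamma_K)$ has density $\frac1K\sum_l(P\varphi)(\gamma_l)$. Its relative entropy from uniform is at most its $\chi^2$ divergence, which is $\|P(\varphi-1)\|^2/K$.

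Now draw $z$ from $\nu'$. Given the earlier rows, the law of row $i$ is a mixture over $z_1,\dots,z_{i-1}$ of the laws just described, with $\varphi=\varphi_i$. By the chain rule, convexity, (4) and (5), the relative entropy of $\Gamma$ from uniform is at most

$$\frac{8\ln(2g)+1}{K}\le0.09.$$

Its total variation distance from uniform is thus at most $0.22$. If $z$ is drawn from $\nu$ instead, the distance is at most $0.32$.

*Step 4: the core is spread.* Let $\pi(\Gamma)$ be the probability that a page drawn from $\Gamma$ lies in $T$. Under $\nu$ the array has density $\pi/x$. The event $\{\pi<x/2\}$ loses at least half of its uniform probability under this density, so that probability is at most $0.64$. Outside the event we have $\pi\ge1/(4g)$, and some page of the query lies in $T$ with probability at least $1-e^{-1/4}$. The query therefore meets $T$ with probability at least $0.36(1-e^{-1/4})>1/15$.

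**Conclusion.** By Lemma 3, $\mathrm{OPT}\le4KW/g+3N/r$ in the Yes case and $\mathrm{OPT}\ge W/15$ in the No case. The ratio is

$$\Omega\Big(\frac1{K/g+g/r}\Big)=\Omega\big(\sqrt{r/\ln r}\big).$$

To make the input rational, round the target popularities up and $W$ down, by factors below $\min(\Lambda,2)$. This preserves (1) and affects only the constants. ∎

### A.5 Proof of Theorem 6

By Lemma 1, $\mathrm{miss}(S^-)\le\mathrm{LP}+\lambda C$. Each of the $k$ least popular pages of $S^+$ has popularity at most $s_{C+1}\le\Lambda$. Removing them gives miss cost at most $\mathrm{LP}+\Lambda k$. The smaller of the two losses is at most

$$\sqrt{\Lambda C\cdot\lambda k}\le\sqrt{\Lambda C\cdot\mathrm{LP}}\le\sqrt{2^\kappa\Lambda r}\;\mathrm{LP},$$

where the last step uses (2).

For the gap, put $g=\lceil\sqrt r\rceil$, let $N$ be a large multiple of $g$, and let the core be uniform on all $g$-subsets. It is spread because $1-(1-\frac1{2g})^g\ge1-e^{-1/2}$. Lemma 3 with $x_d=1/g$ gives $\mathrm{OPT}/\mathrm{LP}=\Omega(1/(1/g+g/r))=\Omega(\sqrt r)$. ∎

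### A.6 Proof of Theorem 7

**Upper bound.** The cache consists of $S^-$ and the $j$ most popular pages of $S^+\setminus S^-$. Let $e\ge0$ be its miss cost minus $\mathrm{LP}$. By Lemma 1, $e\le\lambda j$, so we may assume $j\ge1$. Each of the $k$ omitted pages of $S^+$ has popularity at most $s_{j+1}$. Thus $e\le k\Lambda(C/j)^\beta$. Using $\lambda\le\Lambda$ and $\lambda k\le\mathrm{LP}$,

$$e^{\beta+1}\le(\lambda j)^\beta\,k\Lambda(C/j)^\beta\le(\Lambda C)^\beta\,\mathrm{LP}.$$

By (2), $e=O(r^{\beta/(\beta+1)})\,\mathrm{LP}$.

**Lower bound.** If $\kappa\ge1$, put $g=\lceil r^{1/(\kappa+1)}\rceil$ and $w=1$. If $\kappa<1$, put $g=2$ and $w=\lceil\sqrt r\rceil$. In both cases

$$g^{\kappa+1}w^2\ge r,\qquad gw=\Theta(r^{1/(\beta+1)}).$$

Let $h=\lceil2(2g)^\kappa\rceil w$ and $m=\lceil2^\kappa\rceil w$. For large $r$ we have $h\le r$ and $gw\le r$. Let $N$ be a sufficiently large multiple of $grm$. Take $n=4N$ and $s_d=(N/d)^\kappa$, realized as follows.

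- The pages in $H=(N/g,2N/g]$ have popularity between $(g/2)^\kappa$ and $g^\kappa$. Give all $h$-subsets of $H$ the same value, so that they contribute $(g/2)^\kappa/2$ to each page. These *base queries* have total value $\Omega(N/(gw))$. Fill the remaining popularity in $H$ with queries of size $h$.
- Every other page $d\le N$ has one query of its own.
- Split $(N,2N]$ into groups of $m$ pages, and fill each group with queries of size $w$.
- Fill the *tail* $(2N,4N]$ with queries of size $r$.

Apply Lemma 2(b). Critical prices in the tail are at most $1/r$. In $H$ they are $\Omega(1/w)$ and at most $2^{-\kappa}/(2w)$. All other critical prices are at least $2^{-\kappa}/w$. So for large $r$, every flow ranking ends with $H$ followed by the tail.

Set $C=2N-Nw/r$. Every flow ranking evicts a fraction $gw/r$ of $H$. Since $h\cdot gw/r\ge2$, this meets at least a $1-e^{-2}$ fraction of the base queries, whichever pages are chosen. The miss cost is $\Omega(N/(gw))$.

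Alternatively, evict the tail and $Nw/(rm)$ whole groups. This meets the capacity and costs at most $2N/r+N/r$. The ratio is therefore $\Omega(r/(gw))=\Omega(r^{\beta/(\beta+1)})$. ∎

### A.7 Proofs of Lemma 8 and Theorem 9

**Lemma 8.** Solve (3), and write $x_d=\|X_d\|^2$ and $y_q=\|Y_q\|^2$. By Cauchy–Schwarz, $y_q\ge x_d$ for $d\in D_q\cap U$. Put

$$\bar x=\frac kC=\frac u{F\ln r},\qquad t_d=\frac{x_d}{\bar x},\qquad\theta=\frac{\sqrt u}F,\qquad\tau^2=\frac{\ln r}2.$$

Since $k\le C/F$, we have $u\le\ln r$ and $\theta\le\ln r/\sqrt r$.

*Large vectors.* The queries in $Q_0=\{q:y_q\ge\theta\}$ have total value at most $\mathrm{OPT}/\theta=F\cdot\mathrm{OPT}/\sqrt u$. They include all queries meeting $T_0=\{d:x_d\ge\theta\}$. If $|T_0|\ge k/4$, return $T_0$. Otherwise $\sum_{d\in T_0}x_d<k/4$.

*Good pages.* Let $i(d)\le2C$ be the popularity rank of $d$ within $U$. Call $d\in U\setminus T_0$ *good* if $t_d^2\ge C/(128\,i(d))$. The other pages of $U\setminus T_0$ contribute at most

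$$\bar x\sum_{i\le2C}\sqrt{C/(128i)}\le k/4$$

to $\sum_dx_d$. So the good pages contribute at least $k/2$. By (1), every good page satisfies

$$t_d\ge1/16,\qquad s_d\le\Lambda(128t_d^2)^\kappa.\tag{6}$$

*Rounding.* Draw a standard Gaussian vector $\xi$. Put a good page $d$ into $T$ if $\langle\xi,X_d\rangle/\sqrt{x_d}\ge\tau_d$, where $\tau_d$ is chosen so that this has probability $20x_d$. For large $r$ we have $20x_d\le r^{-1/3}$, and hence $\tau_d\ge\tau$.

*Size.* We have $\mathbb E|T|\ge10k$. Gebelein's inequality [6] states that, for jointly Gaussian variables with correlation $\rho$, any square-integrable function of one has correlation at most $|\rho|$ with any such function of the other. The events $d\in T$ and $d'\in T$ thus have covariance at most $20\langle X_d,X_{d'}\rangle$. The constraints of (3) give $\mathrm{Var}|T|\le20k^2$. By Chebyshev's inequality,

$$\Pr[|T|<k/4]\le20/9.75^2<1/4.$$

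*Cost.* Consider the queries $q\notin Q_0$ that contain a good page. Call $q$ *flagged* if

$$\langle\xi,Y_q\rangle/\sqrt{y_q}\ge\gamma_q:=\frac\tau8\sqrt{\bar x/y_q}.$$

This has probability at most $1/\gamma_q^2=128Fy_q/u$. The expected value of all flagged queries is at most $128F\cdot\mathrm{OPT}/u$.

Let $d\in D_q$ be good. The normalized projections of $\xi$ on $X_d$ and $Y_q$ have correlation $\rho=\sqrt{x_d/y_q}$. By (6), $\gamma_q\le\rho\tau/2$. If $d\in T$, the second projection is at least $\rho\tau+\sqrt{1-\rho^2}\,Z$, where $Z$ is a standard Gaussian independent of the first. Since $y_q<\theta$,

$$\Pr[q\text{ is not flagged}\mid d\in T]\le e^{-\rho^2\tau^2/8}\le e^{-t_d\sqrt u/16}.$$

The expected value of the unflagged queries outside $Q_0$ that meet $T$ is therefore at most

$$\sum_{d\text{ good}}20x_d\,s_d\,e^{-t_d\sqrt u/16}.$$

Use $e^{-z}=O(z^{-2\kappa-3})$ together with (6). This gives $s_de^{-t_d\sqrt u/16}=O(u^{-3/2})$, so the sum is

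$$O(ku^{-3/2})=O\Big(\frac{FC}{r\sqrt u}\Big)=O\Big(\frac{F\cdot\mathrm{OPT}}{\sqrt u}\Big)$$

by (2). Adding the three classes of queries gives $\mathbb E\,\mathrm{cost}(T)=O(F\cdot\mathrm{OPT}/\sqrt u)$. By Markov's inequality, the cost is at most four times its expectation with probability at least $3/4$. The size and cost bounds hold together with probability at least $1/2$. ∎

**Theorem 9.** For bounded $r$, use the sum heuristic. Otherwise run Algorithm 1. If it stops in step 1, then

$$\mathrm{miss}(S^-)\le\mathrm{LP}+\lambda C\le\mathrm{LP}+F\lambda k\le(1+F)\,\mathrm{LP}.$$

Otherwise it starts from $\mathrm{miss}(U)\le\mathrm{LP}$, and $k\le C/F$ holds throughout. Each round of step 3 multiplies $u$ by at most $3/4$, and $u\ge1$ in every round. Hence $\sum u^{-1/2}<8$ over all rounds. Repeating the rounding $O(\log n)$ times per round makes every round succeed with high probability. By subadditivity, step 3 adds $O(F\cdot\mathrm{OPT})$ to the miss cost.

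Step 4 adds at most $ks_{C+1}\le\Lambda C/(F\ln r)=\Lambda FC/r$, which is $O(F\cdot\mathrm{OPT})$ by (2). ∎

### A.8 Proof of Corollary 10

Condition (1) holds at every $C\le n/2$ after rescaling. Apply Theorem 9 at each such $C$, obtaining a cache $S_C$ with miss cost $m_C>0$.

For each integer $i$ for which it exists, let $C(i)$ be the least $C$ with $m_C\le2^i$. Put $A_i=\bigcap_{i'\le i}S_{C(i')}$, omitting undefined terms. These sets are nested and satisfy $|A_i|\le C(i)$. By subadditivity, $\mathrm{miss}(A_i)\le2^{i+1}$. Choose a ranking in which every $A_i$ is a prefix.

Given $C$, take $i=\lceil\log_2m_C\rceil$. Then $C(i)\le C$, so the first $C$ pages contain $A_i$ and miss at most $4m_C$. For several tiers, sum this bound with weights $p_t$, and note that every feasible tiering costs at least $\sum_tp_t\,\mathrm{OPT}(C_t)$. ∎
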